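\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1}\par\smallskip}
\newcommand{\done}{\hspace{15pt}$\Box$\medskip}
\begin{document}

\begin{center}
\LARGE The error of the convex hull classifier on touching convex sets
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textbf{Abstract}\\
Two classes are uniformly distributed on convex bodies in $\R^d$ with disjoint interiors, and a new observation is classified by its distances to the two sample convex hulls. For $d\ge3$ and every such pair of bodies, with no smoothness assumed, $n^{4/(d+2)}$ times the error is shown to converge in mean to a constant. The constant is a curvature integral over the rim of the face along which the bodies touch. The pairs for which it is positive are characterized, and include the two halves of a ball. The worst case over all pairs has the different order $n^{-2/d}$, and this remains true for log-concave classes. When covariates can be missing, it follows that the plug-in classifier can sometimes be improved by a power of $n$ by deleting covariates that were observed.

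\noindent\hrulefill

\section{Introduction}

Let $(\X,Y)$ take values in $\R^d\times\{0,1\}$, with $p=P\{Y=1\}\in(0,1)$. Suppose that $\X|Y=i\sim\text{Unif}(\C_i)$, where $\C_0$ and $\C_1$ are unknown convex bodies (compact convex sets with interior points). A classifier $\phi_n$, built from an iid sample $D_n$ of size $n$, is judged by its error
\[
L_n(\phi_n)=P\{\phi_n(\X)\ne Y\,|\,D_n\}.
\]
Demirdjian and Mojirsheibani (2018) estimate $\C_i$ by the convex hull $\hC_i$ of the class $i$ points and substitute these estimates into the Bayes rule. A point outside both hulls is not covered by the substitution, and they classify it by comparing weighted distances. When the hulls are disjoint, their whole classifier reduces to
\begin{equation}\label{rule}
\phi_n(x)=I\big\{\widehat p\,\dist(x,\hC_1)<(1-\widehat p)\dist(x,\hC_0)\big\},
\end{equation}
where $\widehat p$ is the proportion of class $1$ points and the distance is Euclidean. (If a class is absent from $D_n$, any convention will do.)

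Those authors prove strong consistency, with and without missing covariates. Consistency does not depend on what is done outside the hulls, because that region has vanishing probability. If $\C_0$ and $\C_1$ have disjoint interiors, however, the Bayes error is zero and every mistake is made in that region. This paper asks how many mistakes the comparison of distances makes, and where it makes them.

With equal weights, (\ref{rule}) is the nearest convex hull rule, which has been studied empirically by Nalbantov et al.\ (2006) and Cevikalp et al.\ (2008), among others. We know of no earlier determination of its rate of convergence. The available bound comes from counting every point outside the hulls as a mistake, and is $O(n^{-2/(d+1)})$ by Groemer (1974) and B\'ar\'any and Larman (1988). That route can give nothing better: Sch\"utt (1994) showed that, for every convex body, $n^{2/(d+1)}$ times the expected missed volume converges to a multiple of the affine surface area. On the other hand, the classes are linearly separable, so the maximal margin hyperplane has expected error $O(d/n)$ (Vapnik (1998), Chapter 10). That hyperplane is computed from the same two hulls, and one might hope that (\ref{rule}) does as well.

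The truth is neither of these. For $d\ge3$ we prove that
\[
n^{4/(d+2)}L_n(\phi_n)\longrightarrow\int_{\partial F}\Psi(\alpha_0,\alpha_1)\,\kappa^{2/(d+2)}\qquad\text{in }L^1,
\]
where $F=\C_0\cap\C_1$, $\kappa$ is the Gauss curvature of its $(d-2)$-dimensional rim $\partial F$, and $\alpha_0,\alpha_1$ are the dihedral angles of the bodies along the rim. The function $\Psi$ is an expected area in a Poisson model, and is positive unless both angles equal $\pi$. The limit is zero if $\dim F<d-1$. This is an analogue of Sch\"utt's theorem in which an edge takes the place of the boundary. The convergence is not uniform in the bodies, since the worst case has exact order $n^{-2/d}$.

Several ideas are borrowed. Integrating a pointwise limit along rays follows Sch\"utt (1994). Parabolic rescaling of a random hull to a Poisson model was developed for smooth boundaries by Schreiber and Yukich (2008) and Calka et al.\ (2013). One of our tools, Lemma \ref{far}, is a probabilistic form of a cap-counting bound of Arya et al.\ (2022), combined with a depth inequality of Hayakawa et al.\ (2023).

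Section 2 describes the hull of one sample near a supporting hyperplane. Section 3 contains the limit theorem and the worst-case rate, and Section 4 treats missing covariates.

\section{Estimation}

We write $\mu$ for Lebesgue measure in the relevant dimension and $B(x,r)$ for a closed ball, and we put $\dist(x,\emptyset)=\infty$. Points of $\R^d$ are written $x=(\bar x,h)$, where $\bar x\in\R^{d-1}$ is the projection and $h=h(x)$ is the height. The letter $c$ denotes positive constants that may change from line to line and never depend on the sample size. For standard facts of convexity, including the theorems of Alexandrov, John and Pr\'ekopa, see Schneider (2014).

If $N\sim\text{binomial}(m,q)$, then computing $E[1/(N+1)]$ and $E[1/((N+1)(N+2))]$ and using Jensen's inequality gives
\begin{equation}\label{bin}
E(N+1)^{-\beta}\le 2\,((m+1)q)^{-\beta},\qquad 0<\beta\le2 .
\end{equation}
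The first lemma is essentially known (compare Kur et al.\ (2019), Corollary 1). We include a proof that covers every dimension.

\begin{lemma}\label{mass}
Let $\U,\U_1,\dots,\U_m$ be iid with a log-concave density on $\R^k$. Then
\[
P\{\U\notin\conv(\U_1,\dots,\U_m)\}\le c\,(m+1)^{-2/(k+1)},
\]
where $c$ depends only on $k$.
\end{lemma}

\pf{Lemma \ref{mass}}
For $k=1$ the probability is at most $2/(m+1)$, so let $k\ge2$. For uniform distributions on convex bodies the statement is classical: the probability is largest for ellipsoids (Groemer (1974)), and for these it has the stated order (B\'ar\'any and Larman (1988)).

Take the density $f$ to be upper semicontinuous, with its maximum at $0$. For $j\ge1$, put $K_j=\{f\ge2^{-j}f(0)\}$ and $q_j=2^{-j}f(0)\mu(K_j)\le 1$. Log-concavity gives $K_j\subset jK_1$, so $q_j\le 2j^k2^{-j}$. If $f_j$ is the uniform density on $K_j$, then
\[
q_jf_j\le f\le2\sum_{l\ge1}q_lf_l .
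\]
By the first inequality, the sample can be generated so as to contain a binomial$(m,q_j)$ number of uniform points of $K_j$. By the second inequality, the uniform case and (\ref{bin}), the probability in question is at most $c(m+1)^{-2/(k+1)}\sum_jq_j^{1-2/(k+1)}$. The series is bounded in terms of $k$. \done

\begin{lemma}\label{far}
Let $K\subset\R^k$ be a convex body with $B(0,r)\subset K\subset B(0,R)$, and let $\widehat K$ be the convex hull of $m\ge0$ independent uniform points of $K$. There is $c=c(k,r,R)$ such that
\begin{align}
E\,\mu\{x\in K:\dist(x,\widehat K)>\tau\}&\le c\,(m+1)^{-2}\tau^{-k},\qquad 0<\tau\le r,\label{far1}\\
E\,\mu\big((1-\tau)K\setminus\widehat K\big)&\le c\,(m+1)^{-2}\tau^{-k},\qquad 0<\tau<1.\label{far2}
\end{align}
\end{lemma}

\pf{Lemma \ref{far}}
We may assume $m\ge1$. Let $\U$ be uniform on $K$ and put
\[
v(x)=\min_{\|u\|=1}P\{\langle u,\U-x\rangle\ge-\tau\}.
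\]
Theorem 14 of Hayakawa et al.\ (2023) states that, for any $\tau\ge0$, we have $P\{\dist(x,\widehat K)>\tau\}<2^{-k}$ whenever $m\ge3k/v(x)$. Splitting the sample into independent blocks gives, for all $m$,
\begin{equation}\label{depth}
P\{\dist(x,\widehat K)>\tau\}\le2\cdot2^{-mv(x)/(4k)} .
\end{equation}
Thus (\ref{far1}) follows by integration once we show that
\begin{equation}\label{small}
P\{v(\U)\le\epsilon\}\le c\,\epsilon^2\tau^{-k}\qquad\text{for all }\epsilon>0.
\end{equation}

This is trivial for $\epsilon>1/2$. Otherwise, choose measurably a minimizing vector $u=u(x)$, and let $K(x)=\{y\in K:\langle u,y-x\rangle\ge-\tau\}$. Draw $\lfloor1/\epsilon\rfloor+1$ uniform points. Call one of them, $x$, \emph{isolated} if $v(x)\le\epsilon$ and $K(x)$ contains none of the others. Since $(1-\epsilon)^{1/\epsilon}\ge1/4$, the expected number of isolated points is at least $P\{v(\U)\le\epsilon\}/(4\epsilon)$.

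We bound this number by polarity, in the manner of Arya et al.\ (2022). Let $x$ be isolated, let $\Delta=K(x)-K(x)$, and let $\Delta^\circ$ be its polar body. The segment from $x$ to any other sample point contains a point $y\in K(x)$ with $\langle u,y-x\rangle=-\tau$. Then $\langle u+z,y-x\rangle\le0$ for all $z\in\tau\Delta^\circ$. Hence $u+\tau\Delta^\circ$ lies in the normal cone of the sample hull at its vertex $x$, and the sets arising from different isolated points have disjoint interiors.

Since $K(x)\supset x+\frac{\tau}{2R}(K-x)$, we have $\Delta\supset B(0,\tau r/R)$, so all these sets lie in $B(0,1+R/r)$. By John's theorem, each has volume at least $c\tau^k/\mu(K(x))\ge c\tau^k/\epsilon$. There are therefore at most $c\epsilon\tau^{-k}$ isolated points, which proves (\ref{small}).

For (\ref{far2}), suppose first that $B(0,r/2)\subset\widehat K$, and let $x\in(1-\tau)K\setminus\widehat K$. Some unit vector $u$ satisfies $\langle u,x\rangle>\max_{y\in\widehat K}\langle u,y\rangle\ge r/2$, so the point $x/(1-\tau)\in K$ is at distance more than $\tau r/2$ from $\widehat K$. If instead $B(0,r/2)\not\subset\widehat K$, then a cap of $B(0,r)$ of height $r/4$ is at distance more than $r/4$ from $\widehat K$. In both cases
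\[
\mu\big((1-\tau)K\setminus\widehat K\big)\le c\,\mu\{x\in K:\dist(x,\widehat K)>\tau r/4\},
\]
and (\ref{far1}) applies. \done

If the competing class lies below the hyperplane $h=0$, a point can be misclassified only when its distance from its own hull is at least a multiple of its height. The next theorem bounds the probability of this event. The exponent $4/(d+2)$ arises where the two estimates in part (b) meet.

\begin{theorem}\label{one}
Let $\X$ have a log-concave density supported in $\{h\ge0\}\subset\R^d$, and let $\hC$ be the convex hull of $m\ge2$ independent copies of $\X$. For $\lambda>0$, put
\[
\mathcal A=\{x:\dist(x,\hC)\ge\lambda h(x)\}.
\]
(a) $P\{\X\in\mathcal A\}$ is at most $c\,m^{-2/d}$ if $d\ge3$, and at most $c\,m^{-1}\log m$ if $d=2$, where $c=c(d,\lambda)$.

\noindent (b) Let $d\ge3$ and let $\X$ be uniform on a convex body $\C$. There are positive $c$ and $\tau_0$, depending on $\C$ and $\lambda$, such that for $0<\tau\le\tau_0$,
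\[
P\{\X\in\mathcal A,\ h(\X)\le\tau\}\le c\,m^{-2/d}\tau^{1-2/d},\qquad
P\{\X\in\mathcal A,\ h(\X)>\tau\}\le c\,m^{-2}\tau^{-d}.
\]
In particular, $P\{\X\in\mathcal A\}=O(m^{-4/(d+2)})$. If $\dim(\C\cap\{h=0\})<d-1$, then $O$ can be replaced by $o$.
\end{theorem}

\pf{Theorem \ref{one}}
Consider a slab $S=\{\ell<h\le(1+\lambda)\ell\}$ with $q=P\{\X\in S\}>0$. It contains a binomial$(m,q)$ number of sample points, and by Pr\'ekopa's theorem their projections have a log-concave density on $\R^{d-1}$. If $x\in S$ and $\bar x$ lies in the hull of these projections, then $\hC\cap S$ meets the vertical line through $x$. In that case $\dist(x,\hC)<\lambda\ell<\lambda h(x)$. Lemma \ref{mass} with $k=d-1$ and (\ref{bin}) therefore give
\begin{equation}\label{slab}
P\{\X\in\mathcal A\cap S\}\le\min\{q,\ c\,q^{1-2/d}m^{-2/d}\}.
\end{equation}

For (a), dilate so that $h(\X)$ has median $1$. The function $\ell\mapsto P\{h(\X)>\ell\}$ is log-concave, so it is at least $2^{-\ell}$ on $[0,1]$ and at most $2^{-\ell}$ on $[1,\infty)$. The slab with $\ell=(1+\lambda)^j$ thus has $q\le c(1+\lambda)^{-|j|}$. Now sum (\ref{slab}) over $j\in\mathbb Z$.

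For (b), we have $P\{h(\X)\le\ell\}\le c\ell$. Summing (\ref{slab}) over $\ell=\tau(1+\lambda)^{-j}$, $j\ge1$, gives the first bound. The second follows from (\ref{far1}). Both have order $m^{-4/(d+2)}$ when $\tau=m^{-2/(d+2)}$.

Finally, if $\dim(\C\cap\{h=0\})<d-1$, then $P\{h(\X)\le\ell\}=o(\ell)$, so the constant in the first bound can be taken to tend to $0$ with $\tau$. Take $\tau=Am^{-2/(d+2)}$, and let first $m$ and then $A$ tend to infinity. \done

To obtain a limit we need the local shape of the hull at an edge. For the rest of this section $d\ge3$, and we use coordinates $(w,u)\in\R^{d-2}\times\R^2$ with $u=(a,b)$. The wedge of angle $\alpha\in(0,\pi)$ is
\[
W(\alpha)=\{(a,b):b\ge0,\ a\le\theta b\},\qquad\theta=-\cot\alpha,
\]
and $W(\pi)=\{b\ge0\}$ corresponds to $\theta=\infty$. For a nonnegative quadratic form $Q$ on $\R^{d-2}$, define the closed convex set
\[
\Lambda=\Lambda(Q,\alpha)=\{(w,a,b):(a+Q(w),b)\in W(\alpha)\}.
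\]
Let $S$ be a Poisson process of intensity $\gamma>0$ on $\Lambda$, let $\mathcal P$ be its closed convex hull, and put
\[
\Pi=\Pi(Q,\alpha,\gamma)=\{u:(0,u)\in\mathcal P\}\subset W(\alpha).
\]
We call $(Q,\alpha)$ \emph{degenerate} if $Q$ is singular or $\alpha=\pi$.

Convergence of closed convex sets is meant in the sense of Kuratowski. Every sequence has a convergent subsequence. If $K_j\to K$, then each compact subset of the interior of $K$ eventually lies in $K_j$, and each compact set disjoint from $K$ eventually misses $K_j$ (Rockafellar and Wets (1998), Chapter 4). In particular, the indicator functions converge almost everywhere.

\begin{lemma}\label{poisson}
(a) In the degenerate case, $\Pi=W(\alpha)$ almost surely. Otherwise $\Pi$ is almost surely a nonempty subset of $\{b>0\}$, and it misses any given bounded set with positive probability.

\noindent (b) Almost surely the following holds. Let $K_j\to\Lambda$ be convex bodies, and let $S_j\subset K_j$ be finite sets that agree with $S$ on each bounded set for all large $j$. If $t_j\downarrow0$ and $(w_j,u_j)\to(0,u)$, then
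\[
\min_{(w,u')\in\conv S_j}\Big(\frac{\|w-w_j\|^2}{t_j}+\|u'-u_j\|^2\Big)^{1/2}\longrightarrow\dist(u,\Pi).
\]
\end{lemma}

\pf{Lemma \ref{poisson}}
Fix a recession direction $e$ of $\Lambda$. Almost surely, for every ball $B\subset\Lambda$ with rational center and radius, the tube $B+[0,\infty)e$ contains infinitely many points of $S$. Taking $e=(0,-1,0)$ shows that the $w$-coordinates of $S$ are dense in $\R^{d-2}$. Hence the plane $\{w=0\}$ meets the interior of $\mathcal P$.

In the degenerate case, $\Lambda$ has two opposite recession directions. Every open half-space that meets $\Lambda$ contains one of the corresponding tubes, so $\mathcal P=\Lambda$.

In the nondegenerate case, the recession cone of $\Lambda$ is $\{0\}\times W(\alpha)$. Taking $e$ along its two edges shows that this is also the recession cone of $\mathcal P$. The linear function $g=\theta b-a$ satisfies $g\ge Q(w)$ on $\Lambda$, so the sets $\Lambda\cap\{b+\epsilon g\le\ell\}$, $\epsilon>0$, are compact. Each is free of points of $S$ with positive probability, and then $\mathcal P\subset\{b+\epsilon g\ge\ell\}$. This proves the last claim of (a).

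For each positive integer $\ell$, the sets $\Lambda\cap\{b+\epsilon g\le\epsilon\ell\}$ decrease to a null set as $\epsilon\downarrow0$, so almost surely one of them is free of points. Hence $\mathcal P$ has no point with $b=0$ and $g<\ell$. This completes (a).

For (b), the points $u'$ with $(0,u')$ interior to $\mathcal P$ are dense in $\Pi$. Each such $(0,u')$ is interior to the hull of finitely many points of $S$, so $(w_j,u')\in\conv S_j$ for large $j$. The upper limit is therefore at most $\dist(u,\Pi)$. It follows that the minimizers are bounded and that their $w$-coordinates tend to $0$. It remains to show that any limit point $z$ of the minimizers belongs to $\mathcal P$. This is clear if $\mathcal P=\Lambda$.

In the nondegenerate case, suppose that $z\notin\mathcal P$. Choose a linear $f$ and a number $\ell$ with $f(z)<\ell\le\inf_{\mathcal P}f$. Then $f\ge0$ on $\{0\}\times W(\alpha)$. After adding a small multiple of $b+g$, we may assume that $f$ is positive on the nonzero vectors of this cone. The sets $K_j\cap\{f\le\ell\}$ are then uniformly bounded for large $j$, since otherwise $\Lambda$ would have a recession direction $e\neq0$ with $f(e)\le0$. As $S\subset\{f\ge\ell\}$, we get $S_j\subset\{f\ge\ell\}$ for large $j$. This contradicts $f(z)<\ell$. \done

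We next show that the sets $\Lambda$ describe almost every point of an edge. Let $\C\subset\{h\ge0\}$ be a convex body with sections $\C^h=\{\bar x:(\bar x,h)\in\C\}$, and suppose that $0$ is interior to the base $\C^0$. Choose positive $h_*,r,R$ so that $B(0,r)\subset\C^h\subset B(0,R)$ for $0\le h\le h_*$.

By Alexandrov's theorem, at almost every $\xi\in\partial\C^0$ there is a unique outer unit normal $\nu$, and near $\xi$ the boundary consists of the points
\[
\xi+w-\big(Q(w)+o(\|w\|^2)\big)\nu,\qquad w\in\nu^\perp\cong\R^{d-2},
\]
for a nonnegative quadratic form $Q$. The Gauss curvature $\kappa(\xi)$ is the determinant of the Hessian of $Q$. At such a point define the rescaling
\[
T_t(\xi+w+a\nu,\ b)=(w/\sqrt t,\ a/t,\ b/t).
\]
The support cone of $\C$ at $(\xi,0)$ contains $\nu^\perp$, so it is the product of $\nu^\perp$ and a wedge $W(\alpha)$. We call $\alpha=\alpha(\xi)\in(0,\pi]$ the \emph{dihedral angle}.

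To compute this angle, put $\rho_h(\xi)=\max\{\rho:\rho\xi\in\C^h\}$. This is a positive, continuous, concave function of $h\in[0,h_*]$ with $\rho_0=1$, so
\[
\sigma(\xi)=\lim_{h\downarrow0}\frac{\rho_h(\xi)-1}{h}=\sup_{0<h\le h_*}\frac{\rho_h(\xi)-1}{h}\in(-\infty,\infty].
\]
The vertical plane through $0$ and $\xi$ meets the interior of $\C$, so it cuts the support cone of $\C$ in the support cone of the planar section. Hence $W(\alpha)$ has $\theta=\sigma(\xi)\langle\xi,\nu\rangle$.

\begin{lemma}\label{edge}
For almost every $\xi\in\partial\C^0$, we have $T_t\C\to\Lambda(Q,\alpha)$ as $t\downarrow0$.
\end{lemma}

\pf{Lemma \ref{edge}}
Let $\Lambda'\subset\{b\ge0\}$ be the limit along some sequence $t\downarrow0$. It is closed and convex, and it contains every point $(w,-Q(w),0)$. If $b>0$ and $\beta<\sigma(\xi)b$, then $((1+t\beta)\xi,tb)\in\C$ for small $t$, and the image of this point tends to $(0,\beta\langle\xi,\nu\rangle,b)$. Thus $\Lambda'$ contains the cone $\{0\}\times W(\alpha)$, which therefore lies in its recession cone. It follows that $\Lambda'\supset\Lambda$. If $\sigma(\xi)=\infty$, there is nothing more to prove.

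Suppose that $\sigma(\xi)<\infty$. Since $\sigma$ is measurable, we may assume that it is approximately continuous at $\xi$. Let $(w,a,b)$ be interior to $\Lambda'$. For each $\epsilon>0$, the boundary points near $\xi$ whose tangential coordinate lies in $\sqrt t\,B(w,\epsilon)$ fill a fixed fraction of a neighborhood of $\xi$ of radius $O(\sqrt t)$. We can therefore choose $\xi_t\in\partial\C^0$ with
\[
T_t(\xi_t,0)\to(w,-Q(w),0)\qquad\text{and}\qquad\sigma(\xi_t)\to\sigma(\xi).
\]
Put $\beta=(a+Q(w))/\langle\xi,\nu\rangle$. The image of $((1+t\beta)\xi_t,tb)$ tends to $(w,a,b)$, so this point eventually belongs to $\C$. Then
\[
t\beta\le\rho_{tb}(\xi_t)-1\le tb\,\sigma(\xi_t).
\]
In the limit $\beta\le b\,\sigma(\xi)$, which says that $(w,a,b)\in\Lambda$. Hence $\Lambda'=\Lambda$. \done

\section{Classification on Touching Convex Sets}

Let $\C_0$ and $\C_1$ have disjoint interiors. Choose coordinates so that $\C_1\subset\{h\ge0\}$ and $\C_0\subset\{h\le0\}$. We regard the bases $F_i=\C_i\cap\{h=0\}$ and the contact set $F=\C_0\cap\C_1=F_0\cap F_1$ as subsets of $\R^{d-1}$. If $d\ge 3$ and $\dim F=d-1$, then at almost every $\xi\in\partial F$ the curvature $\kappa(\xi)$ of $\partial F$ and the dihedral angles $\alpha_i(\xi)$ of the bodies $\C_i$ are defined. Here $\alpha_i(\xi)=\pi$ if $\xi$ is interior to $F_i$. Put
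\[
\gamma_1=p/\mu(\C_1),\qquad\gamma_0=(1-p)/\mu(\C_0),\qquad\lambda=(1-p)/p .
\]

Given two angles, let $\Pi_1=\Pi(\|w\|^2/2,\alpha_1,\gamma_1)$ and $W_1=W(\alpha_1)$. Let $\Pi_0$ and $W_0$ be the reflections in $\{b=0\}$ of an independent $\Pi(\|w\|^2/2,\alpha_0,\gamma_0)$ and of $W(\alpha_0)$. Define $\Psi(\alpha_0,\alpha_1)=\gamma_0\Psi_0+\gamma_1\Psi_1$, where
\begin{align*}
\Psi_1&=E\,\mu\{u\in W_1:\dist(u,\Pi_1)>\lambda\dist(u,\Pi_0)\},\\
\Psi_0&=E\,\mu\{u\in W_0:\dist(u,\Pi_1)<\lambda\dist(u,\Pi_0)\}.
\end{align*}
Our main result is the following.

\begin{theorem}\label{main}
Let $d\ge3$, let $\C_0,\C_1\subset\R^d$ be any convex bodies with disjoint interiors, and let $\phi_n$ be the rule (\ref{rule}). Then
\[
E\,\big|n^{4/(d+2)}L_n(\phi_n)-\Gamma\big|\longrightarrow0,
\]
where $\Gamma=0$ if $\dim F<d-1$, and otherwise
\begin{equation}\label{Gamma}
\Gamma=\int_{\partial F}\Psi\big(\alpha_0(\xi),\alpha_1(\xi)\big)\,\kappa(\xi)^{2/(d+2)}\,d\xi<\infty .
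\end{equation}
Here $d\xi$ is $(d-2)$-dimensional surface measure. In the second case, $\Gamma>0$ if and only if the set of $\xi\in\partial F$ with $\kappa(\xi)>0$ and $\min\{\alpha_0(\xi),\alpha_1(\xi)\}<\pi$ has positive measure.
\end{theorem}

For example, suppose that a hyperplane cuts one convex body into the two classes. Then $\alpha_0+\alpha_1\le\pi$, so the error has exact order $n^{-4/(d+2)}$ precisely when the cross-section has positive affine surface area. This is the case for every body with a $C^2$ boundary.

\pf{Theorem \ref{main}}
Put $t=n^{-2/(d+2)}$, so that $nt^{(d+2)/2}=1$.

\textit{Step 1: conditioning on the labels.} Let $\mathcal G_n$ be the event $|\widehat p-p|\le\frac12\min\{p,1-p\}$. Its complement has exponentially small probability. For $x\in\C_i$ we have
\begin{equation}\label{height}
\dist(x,\hC_{1-i})\ge|h(x)|.
\end{equation}
By Theorem \ref{one}(b), the conditional mean of $t^{-2}L_n(\phi_n)$ given the labels is therefore uniformly bounded on $\mathcal G_n$. By the strong law and dominated convergence, it suffices to treat nonrandom class sizes $n_i$ and weight ratios $\lambda_n=(1-\widehat p)/\widehat p$ such that
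\begin{equation}\label{sizes}
n_i/n\to\gamma_i\,\mu(\C_i),\qquad\lambda_n\to\lambda .
\end{equation}
No relation among the positive numbers $\gamma_0,\gamma_1,\lambda$ will be used. In particular, the proof also covers equal weights.

Class $1$ contributes $\gamma_1\mu(\mathcal E_n)$ to the error, where
\[
\mathcal E_n=\{x\in\C_1:\dist(x,\hC_1)\ge\lambda_n\dist(x,\hC_0)\}.
\]
We show that $t^{-2}\mu(\mathcal E_n)$ converges in $L^1$ to $\int_{\partial F}\Psi_1\kappa^{2/(d+2)}d\xi$, or to $0$ if $\dim F<d-1$. Class $0$ is handled in the same way, since the argument does not depend on whether the inequality is strict.

For large $n$, every $x\in\mathcal E_n$ satisfies $\dist(x,\hC_1)\ge\lambda h(x)/2$. If $\dim F_1<d-1$, Theorem \ref{one}(b) gives the limit $0$. We therefore assume that $0$ is interior to $F_1$, and use the notation preceding Lemma \ref{edge} with $\C=\C_1$.

\textit{Step 2: the mistakes concentrate at the rim.} For $\zeta=(\xi,\beta,b)\in\partial F_1\times(0,\infty)^2$, put
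\[
x_n(\zeta)=\big((\rho_{tb}(\xi)-t\beta)\,\xi,\ tb\big).
\]
On the set where $tb<h_*$ and $t\beta<\rho_{tb}(\xi)$, this parametrizes $\C_1\cap\{h<h_*\}$ up to a null set. The volume element is
\begin{equation}\label{jac}
t^2(\rho_{tb}(\xi)-t\beta)^{d-2}\,d\zeta,\qquad d\zeta=\langle\xi,\nu\rangle\,d\xi\,d\beta\,db .
\end{equation}
Let $\Omega_M=\{\zeta:\sigma(\xi)<\infty,\ \beta\le M,\ b\le M\}$. We claim that
\begin{equation}\label{tight}
\lim_{M\to\infty}\limsup_{n\to\infty}\ t^{-2}E\,\mu\big(\mathcal E_n\setminus x_n(\Omega_M)\big)=0 .
\end{equation}

Fix $\eta\in(0,1)$. By Theorem \ref{one}(b), the part of $\mathcal E_n$ outside the slab $\{\eta t<h\le t/\eta\}$ has expected volume at most $c(\eta^{1-2/d}+\eta^d)t^2$. Inside the slab, points of $\mathcal E_n$ satisfy $\dist(x,\hC_1)>2\epsilon t$, where $\epsilon=\lambda\eta/4$.

Concavity and positivity of $\rho_h$ give
\begin{equation}\label{conc}
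\rho_{h+h'}\ge(1-2h'/h_*)\rho_h,\qquad 0\le h,h'\le h_*/2 .
\end{equation}
Put $c_1=2\epsilon/h_*$ and $G_h=(1-c_1t)\,\C_1^{h+\epsilon t}$. For large $n$ and every height $h$ in the slab, (\ref{conc}) shows that the prism $G_h\times[h+\epsilon t,h+2\epsilon t]$ lies in $\C_1$. It contains a binomial number of class $1$ points, with mean at least $c\epsilon nt$, and their projections are uniform on $G_h$. If $\bar x$ lies in the hull of these projections, then $(\bar x,h)$ is within $2\epsilon t$ of $\hC_1$, and so is not in $\mathcal E_n$.

Let $A=\eta^{-4/(d-1)}$, and call a point $(\bar x,h)$ of the slab \emph{deep} if $\bar x\in(1-At)G_h$. Apply (\ref{far2}) to $G_h$ with $k=d-1$, use (\ref{bin}), and integrate over $h$. Since $(nt)^{-2}=t^d$, the deep points of $\mathcal E_n$ have expected volume at most
\[
c\,\frac t\eta\,(\epsilon nt)^{-2}(At)^{-(d-1)}\le c\,\eta\,t^2 ,
\]
with $c$ independent of $\eta$.

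If $x_n(\zeta)$ is in the slab and is not deep, then $\rho_{tb}-t\beta>(1-At)(1-c_1t)\rho_{tb+\epsilon t}$, and so
\[
0<\beta<(A+c_1)\frac Rr-\frac{\rho_{tb+\epsilon t}(\xi)-\rho_{tb}(\xi)}{t}.
\]
By (\ref{conc}), the right side is at most $M_0=(A+2c_1)R/r$. If $\sigma(\xi)=\infty$, it tends to $-\infty$, because the right derivative of the concave function $\rho_h(\xi)$ tends to $\sigma(\xi)$ as $h\downarrow0$. By (\ref{jac}) and bounded convergence, the points of $\C_1$ in the slab that are not deep and have $\sigma(\xi)=\infty$ therefore have volume $o(t^2)$. Those with $\sigma(\xi)<\infty$ lie in $x_n(\Omega_M)$ once $M\ge\max\{M_0,1/\eta\}$. Since $\eta$ was arbitrary, (\ref{tight}) follows.

\textit{Step 3: the limit at one point of the rim.} Fix $\zeta$ such that $\sigma(\xi)<\infty$ and the conclusion of Lemma \ref{edge} holds at $\xi$. Then
\[
T_tx_n(\zeta)\to(0,u),\qquad u=\big((\sigma(\xi)b-\beta)\langle\xi,\nu\rangle,\ b\big).
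\]
As $(\beta,b)$ varies, $u$ ranges over the interior of $W_1=W(\alpha_1(\xi))$, and $du=\langle\xi,\nu\rangle\,d\beta\,db$.

The map $T_t$ multiplies volumes by $n$. By (\ref{sizes}) and Lemma \ref{edge}, the image of the class $1$ sample converges in total variation, on each bounded set, to a Poisson process $S$ of intensity $\gamma_1$ on $\Lambda(Q,\alpha_1)$. Every subsequence has a further subsequence along which the total variation distance on $B(0,j)$ is at most $2^{-j}$ at the $j$th term. Couple these samples with one copy of $S$. By the Borel--Cantelli lemma, the hypotheses of Lemma \ref{poisson}(b) then hold almost surely. The metric in that lemma is the image under $T_t$ of Euclidean distance divided by $t$. Hence
\begin{equation}\label{law}
t^{-1}\dist(x_n(\zeta),\hC_1)\longrightarrow\dist(u,\Pi_1^\xi)\quad\text{in distribution},
\end{equation}
where $\Pi_1^\xi=\Pi(Q,\alpha_1,\gamma_1)$.

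Let $J_n(\zeta)=I\{x_n(\zeta)\in\mathcal E_n\}$. If $\xi\notin F_0$, then $\dist(x_n(\zeta),\C_0)$ is bounded away from $0$, so $EJ_n(\zeta)\to0$. If $Q$ is singular, then the limit in (\ref{law}) is $0$ while $t^{-1}\dist(x_n(\zeta),\hC_0)\ge b$, and again $EJ_n(\zeta)\to0$. Put $J(\zeta)=0$ in these two cases.

There remain the points $\xi\in\partial F_1\cap F_0$ at which $Q$ is nonsingular. If $\dim F<d-1$, they form a null set. Indeed, they lie in a hyperplane of $\R^{d-1}$, and a hyperplane meets $\partial F_1$ either in a null set or in a flat face, where $Q=0$ almost everywhere.

Suppose then that $\dim F=d-1$, so that these points lie in $\partial F$. The nested bodies $F\subset F_i$ have the same $\nu$ and $Q$ at almost every common boundary point, namely at each density point of $\partial F\cap\partial F_i$ where both second-order expansions exist. Thus, for almost every remaining $\xi$, the form $Q$ is that of $F$, and $T_t\C_0$ converges to the reflection of $\Lambda(Q,\alpha_0)$. The latter follows from Lemma \ref{edge} if $\xi\in\partial F_0$, and is obvious if $\xi$ is interior to $F_0$. The analogue of (\ref{law}) therefore holds for $\hC_0$, with a reflected copy $\Pi_0^\xi$ of $\Pi(Q,\alpha_0,\gamma_0)$. The two samples are independent, so the convergence is joint.

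We check that ties are negligible. At an interior point $u$ of $W_1$ with $\dist(u,\Pi_1^\xi)=\lambda\dist(u,\Pi_0^\xi)$, both distances are positive, and so both are continuously differentiable with gradients of unit length. If such points had positive area, the gradients of the two sides would agree at one of them. This would force $\lambda=1$ and a common nearest point, which is impossible because $\Pi_1^\xi\subset\{b>0\}$ by Lemma \ref{poisson}(a). By Fubini's theorem, for almost every remaining $\zeta$,
\[
EJ_n(\zeta)\longrightarrow J(\zeta):=P\{\dist(u,\Pi_1^\xi)>\lambda\dist(u,\Pi_0^\xi)\}.
\]

Now take $\zeta$ and $\zeta'$ with $\xi\ne\xi'$. The preimages of a bounded set under the two rescalings are eventually disjoint, so the rescaled samples converge jointly to independent Poisson processes. The same argument then gives $E[J_n(\zeta)J_n(\zeta')]\to J(\zeta)J(\zeta')$ for almost every pair.

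\textit{Step 4: integration.} The set $\Omega_M$ has finite measure, and on it the factor $(\rho_{tb}-t\beta)^{d-2}$ in (\ref{jac}) tends boundedly to $1$. Bounded convergence, applied to the first two moments, gives
\[
t^{-2}\mu\big(\mathcal E_n\cap x_n(\Omega_M)\big)\longrightarrow\int_{\Omega_M}J\,d\zeta\qquad\text{in }L^2 .
\]
By Theorem \ref{one}(b), these limits are bounded in $M$. Together with (\ref{tight}), this shows that $t^{-2}\mu(\mathcal E_n)\to\int_{\{\sigma<\infty\}}J\,d\zeta<\infty$ in $L^1$. If $\dim F<d-1$, the integral is $0$.

Otherwise, at a point where $\kappa>0$, write $Q(w)=\|Hw\|^2/2$ with $\det H=\kappa^{1/2}$, and put $\ell=\kappa^{1/(d+2)}$. The map $(w,u)\mapsto(\ell^{-1/2}Hw,u/\ell)$ preserves volume and takes $\Lambda(Q,\alpha)$ to $\Lambda(\|w\|^2/2,\alpha)$. Hence $(\Pi_0^\xi,\Pi_1^\xi)$ has the law of $(\ell\Pi_0,\ell\Pi_1)$, and the integral of $J$ over $u\in W_1$ equals $\kappa^{2/(d+2)}\Psi_1$. The points of $\partial F$ not yet counted have $\alpha_1=\pi$, and there $\Psi_1=0$. This proves (\ref{Gamma}), with the integrand read as $0$ where $\kappa=0$. Applying the result to two coaxial truncated cones shows that $\Psi$ itself is always finite.

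Finally, $\Psi(\pi,\pi)=0$ by Lemma \ref{poisson}(a). Suppose that $\alpha_1<\pi$. With positive probability $\Pi_0$ meets some fixed disk. Independently, and with positive probability, $\Pi_1$ misses a disk about the origin as large as we please. All of $W_1\cap B(0,1)$ is then counted in $\Psi_1$, so $\Psi_1>0$. Likewise $\Psi_0>0$ if $\alpha_0<\pi$. \done

Theorem \ref{main} concerns a fixed pair of bodies. The rule (\ref{rule}) is not affinely invariant, and thin bodies make it worse by a further power of $n$.

\begin{theorem}\label{worst}
Fix $d\ge2$ and $p\in(0,1)$. Let $R_n$ be the supremum of $EL_n(\phi_n)$ over all pairs of log-concave class densities supported on opposite sides of a hyperplane. Then, as $n\to\infty$,
\[
R_n\asymp n^{-2/d}\quad(d\ge3),\qquad R_n\asymp n^{-1}\log n\quad(d=2).
\]
The same holds if the supremum is restricted to uniform densities on convex bodies. For $d=2$, a single pair of squares attains the rate.
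\end{theorem}

\pf{Theorem \ref{worst}}
Throughout, condition on labels for which $\mathcal G_n$ holds. The upper bounds follow from (\ref{height}) and Theorem \ref{one}(a).

Let $d\ge3$, let $B$ be the unit ball of $\R^{d-1}$, and take $\C_1=B\times[0,\epsilon]$ and $\C_0=B\times[-\epsilon,0]$. The projections $\widehat B_i$ of the hulls have a law that does not depend on $\epsilon$. If $x\in\C_1$ and $\bar x\in\widehat B_0\setminus\widehat B_1$, then $\dist(x,\hC_0)\le2\epsilon$, whereas $\dist(x,\hC_1)\ge\dist(\bar x,\widehat B_1)>0$. By Fatou's lemma, with $n$ fixed,
\[
\liminf_{\epsilon\downarrow0}EL_n(\phi_n)\ge p\,E\mu(\widehat B_0\setminus\widehat B_1)/\mu(B).
\]
Let $v$ be as in (\ref{depth}), with $K=B$ and $\tau=0$. Near the boundary, $v(\bar x)\sim c(1-\|\bar x\|)^{d/2}$. For a constant $A$, the shell $\{A/n\le v\le2A/n\}$ thus has volume of order $n^{-2/d}$. On this shell $P\{\bar x\notin\widehat B_1\}\ge(1-2A/n)^n$, and (\ref{depth}) gives $P\{\bar x\in\widehat B_0\}\ge1/2$ if $A$ is large. The two events are independent, and the lower bound follows.

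Let $d=2$, and take $\C_1=[0,1]^2$ and $\C_0=[0,1]\times[-1,0]$. Fix $A\ge4$. Consider $x=(a,h)$ with $\sqrt{A/n}\le a\le1/2$ and $0<h<\tau:=1/(na)$, so that $A\tau\le a$. The rectangles $[0,a]\times[-\tau,0]$ and $[a,2a]\times[-\tau,0]$ have area $1/n$. The triangle with vertices $(0,0)$, $(2a,0)$ and $(0,A\tau)$ has area $A/n$.

With probability bounded away from $0$, both rectangles contain a class $0$ point and the triangle contains no class $1$ point. Then $\dist(x,\hC_0)\le2\tau$ and $\dist(x,\hC_1)\ge A\tau/5$, so $x$ is misclassified if $A$ is large enough. Therefore
\[
EL_n(\phi_n)\ge c\int_{\sqrt{A/n}}^{1/2}\frac{da}{na}\ge c\,\frac{\log n}{n}
\]
for large $n$. \done

\section{Classification with Missing Covariates}

We now turn to the model of Demirdjian and Mojirsheibani (2018), Section 4. The covariate is $\Z=(\X,\V)\in\R^{d}\times\R^{s}$, with $d,s\ge1$, and $\V$ is recorded only when an indicator $\delta$ equals $1$. Given $\delta=1$ and $Y=i$, the vector $\Z$ is uniform on a convex body $\C_i\subset\R^{d+s}$. Given $\delta=0$ and $Y=i$, the vector $\X$ is uniform on the projection $\C_i'$ of $\C_i$ onto $\R^d$. We assume that all four values of $(\delta,Y)$ have positive probability.

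The Bayes error is zero exactly when $\C_0'$ and $\C_1'$ have disjoint interiors, in which case so do $\C_0$ and $\C_1$. The classifier proposed by those authors involves kernel estimates of the missingness probabilities, but only where two hulls overlap. In the present case it is therefore almost surely equal to
\[
\phi_n(\Z,\delta)=\delta\,\phi_{n,1}(\Z)+(1-\delta)\,\phi_{n,0}(\X).
\]
Here $\phi_{n,1}$ is the rule (\ref{rule}) formed from the complete cases, $\phi_{n,0}$ is the same rule formed from the incomplete cases, and $\widehat p$ is computed from all $n$ labels. We compare it with $\psi_n(\Z,\delta)=\phi_{n,0}(\X)$, which ignores $\V$ even when it is available.

\begin{theorem}\label{missing}
Let $d+s\ge3$, and suppose that $\C_0'$ and $\C_1'$ have disjoint interiors. Then
\[
n^{4/(d+s+2)}L_n(\phi_n)\longrightarrow\Gamma\qquad\text{in }L^1,
\]
where $\Gamma$ is the constant of Theorem \ref{main} for $\C_0,\C_1\subset\R^{d+s}$, computed with $\lambda=(1-p)/p$ and $\gamma_i=P\{\delta=1,Y=i\}/\mu(\C_i)$. On the other hand,
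\[
EL_n(\psi_n)=O(r_n),\qquad
r_n=\begin{cases}n^{-1}&\text{if }d=1,\\ n^{-1}\log n&\text{if }d=2,\\ n^{-4/(d+2)}&\text{if }d\ge3.\end{cases}
\]
Whenever $\Gamma>0$, the ratio $EL_n(\phi_n)/EL_n(\psi_n)$ thus grows at least as fast as a positive power of $n$.
\end{theorem}

\pf{Theorem \ref{missing}}
Condition on all the pairs $(\delta_j,Y_j)$. Outside an event of exponentially small probability, each of the four groups has size of order $n$. Almost surely, the numbers of complete cases and the weight ratio satisfy (\ref{sizes}) with the stated $\gamma_i$ and $\lambda$. The proof of Theorem \ref{main}, in dimension $d+s$, therefore gives
\[
n^{4/(d+s+2)}P\{\phi_{n,1}(\Z)\ne Y,\ \delta=1\,|\,D_n\}\longrightarrow\Gamma\qquad\text{in }L^1 .
\]
For the incomplete cases, $P\{\phi_{n,0}(\X)\ne Y,\ \delta=0\}=O(r_n)$. This follows from Lemma \ref{mass} if $d=1$, and from (\ref{height}) and Theorem \ref{one} if $d\ge2$. Since $s\ge1$ and $d+s\ge3$, the rate $r_n$ is smaller than $n^{-4/(d+s+2)}$ by a power of $n$. This proves the first assertion.

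Given $\delta=1$ and $Y=i$, the density of $\X$ is bounded and supported on $\C_i'$. It is therefore at most a constant times the density of $\X$ given $\delta=0$ and $Y=i$. Hence
\[
EL_n(\psi_n)\le c\,P\{\phi_{n,0}(\X)\ne Y,\ \delta=0\}=O(r_n).\hspace{15pt}\Box
\]

For instance, let $d=1$ and $s\ge2$, and let the classes be the halves of a ball in $\R^{1+s}$ on either side of $\{x=0\}$. The plug-in classifier then has error of exact order $n^{-4/(s+3)}$, while deleting $\V$ reduces the error to $O(1/n)$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. \textit{ACM Trans. Algorithms} 18. arXiv:1910.14459.
\item B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \textit{Mathematika} 35, 274--291.
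\item Calka, P., Schreiber, T. and Yukich, J. E. (2013). Brownian limits, local limits and variance asymptotics for convex hulls in the ball. \textit{Ann. Probab.} 41, 50--108.
\item Cevikalp, H., Triggs, B. and Polikar, R. (2008). Nearest hyperdisk methods for high-dimensional classification. \textit{Proc. 25th International Conference on Machine Learning}.
\item Demirdjian, L. and Mojirsheibani, M. (2018). Classification on convex sets in the presence of missing covariates. arXiv:1805.00450.
\item Groemer, H. (1974). On the mean value of the volume of a random polytope in a convex set. \textit{Arch. Math.} 25, 86--90.
\item Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \textit{Probab. Theory Related Fields} 185, 705--746. Numbering as in arXiv:2101.04250.
\item Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
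\item Nalbantov, G. I., Groenen, P. J. F. and Bioch, J. C. (2006). Nearest convex hull classification. Econometric Institute Report EI 2006-50, Erasmus University Rotterdam.
\item Rockafellar, R. T. and Wets, R. J.-B. (1998). \textit{Variational Analysis}. Springer.
\item Schneider, R. (2014). \textit{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\item Schreiber, T. and Yukich, J. E. (2008). Variance asymptotics and central limit theorems for generalized growth processes with applications to convex hulls and maximal points. \textit{Ann. Probab.} 36, 363--396.
\item Sch\"utt, C. (1994). Random polytopes and affine surface area. \textit{Math. Nachr.} 170, 227--249.
\item Vapnik, V. N. (1998). \textit{Statistical Learning Theory}. Wiley.
\end{list}

\end{document}
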